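\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{rem}[theorem]{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Pol}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\title{Learning local non-linear dynamical laws\\ beyond the Nyquist limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scalable methods for learning governing equations rely on time derivatives, and hence on fast sampling. This seems unavoidable, since beyond the Nyquist interval different laws can produce identical snapshots. In this work, we show that locality removes the obstruction. We consider Newtonian lattice systems with inhomogeneous finite-range forces, a known equilibrium and non-degenerate couplings. For every sampling interval $t$, the time-$t$ map determines an analytic law of this kind among all laws with the same range and equilibrium, once the side of the lattice exceeds a threshold linear in $t$. For polynomial laws on $d$ sites with bounded degree and coefficients, a linear program recovers all coefficients to accuracy $\eps$. Up to logarithms of $1/\eps$, it needs $e^{O(t)}\eps^{-2}\log d$ prepared initial states with noisy final states, and a lower bound for chains of range two matches this form. For the Fermi-Pasta-Ulam-Tsingou chain, the dependence on $t$ is polynomial. For sufficiently long polynomial nearest-neighbor chains, of first or second order, we prove stable recovery without observing any velocity. This last statement fails at range two.
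\end{abstract}

\section{Introduction}

A dynamical law relates the state of a system to its time derivatives, whereas an experiment records states at separate times. Methods that extract laws from data usually bridge this gap by finite differences. This is the case for sparse regression \citep{brunton} and its recovery guarantees \citep{schaeffer}, and also for the tensor methods designed for many degrees of freedom \citep{gelss,goessmann,fuksa}. Among the latter, \citet{goessmann} proposed locality as the principle that makes the task scalable. They showed that one-dimensional interacting systems have tensor network representations of bounded rank, recovered such systems numerically from evaluations of the right-hand side, and asked for rigorous recovery guarantees.

For strictly local laws, the step from snapshots to the right-hand side is the essential one. Given derivatives at random states, each component is found by a regression in a few variables. Snapshots taken far apart offer no such reduction, because the flow is neither local nor linear in the unknown coefficients.

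Concretely, consider Newton's equation $\ddot x=f(x)$ for $x\in\R^d$. Write $z=(x,v)$ for the initial positions and velocities and
\begin{equation*}
 \Phi_t(z)=\big(X(z),V(z)\big)
\end{equation*}
for their values after a time $t$, which is dictated by the apparatus.

\begin{problem}[Recovery from snapshots]\label{prob}
For a given $t>0$, identify $f=[f_1\dots f_d]$ from pairs $\{z^i,\Phi_t(z^i)+\xi^i\}_{i=1}^m$. The noise vectors $\xi^i$ are independent of each other and of the initial states, and have independent centered entries of variance at most one.
\end{problem}

Without a structural hypothesis, Problem~\ref{prob} is ill-posed even for exact data: oscillators with frequencies $2\pi/t$ and $4\pi/t$ have the same map $\Phi_t$. This is known as \emph{aliasing} \citep{phillips}. The sampling theorems of \citet{yue} for linear systems and of \citet{zeng} for non-linear ones exclude it when $t$ is below $\pi$ divided by the largest frequency. Beyond this Nyquist interval, linear restrictions on the coefficients identify \emph{generic} linear systems \citep{phillips,blevins}, and \citet{yue} investigate sparsity as a prior. Generic identifiability, however, gives no control of the noise as $d$ grows. A large lattice has a dense set of frequencies, some of which are then almost resonant with the sampling.

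The quantum counterpart shows a similar divide. A number of experiments logarithmic in the system size suffices to learn a local Hamiltonian below a critical evolution time \citep{haah}. At long times, one can exploit energy conservation \citep{li}, and there are guarantees for random Hamiltonians at random times \citep{cedillo} and for protocols with interleaved control \citep{shin}.

In this work, we solve Problem~\ref{prob} at arbitrarily large $t$ for local laws with a known equilibrium and non-degenerate couplings, on lattices that are large compared with $t$. No genericity, non-resonance, translation invariance or energy conservation is assumed. Analytic laws have no local alias with the same equilibrium (Thm.~\ref{thm:unique}). Bounded polynomial laws are recovered by a linear program from a number of snapshots logarithmic in $d$ (Thm.~\ref{thm:learn}). The worst-case price of slow sampling is a factor $e^{\Theta(t)}$ (Thms.~\ref{thm:learn} and~\ref{thm:lower}). For polynomial nearest-neighbor chains, configurations alone suffice (Thm.~\ref{thm:config}). To our knowledge, these are the first worst-case recovery guarantees for deterministic non-linear laws beyond the Nyquist interval with constants independent of the system size.

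Section~\ref{sec:laws} fixes the hypothesis sets, and Section~\ref{sec:alias} explains why locality prevents aliasing. Section~\ref{sec:lp} presents the algorithm and its sample complexity, and Section~\ref{sec:config} treats data without velocities. All proofs are in the appendices.

\section{Parameterization of local laws}\label{sec:laws}

We place the $d=b^D$ variables on the box $\{1,\dots,b\}^D$ or on the torus $(\Z/b\Z)^D$, with the maximum distance $|j-k|$. The $i$th \emph{slice} consists of the sites with first coordinate $i$. A box with $D=1$ is called a \emph{chain}.

\begin{definition}[Local and transmitting laws]
A \emph{local law of range $s\ge1$} is a $C^1$ map $f:\R^d\to\R^d$ with $f(0)=0$, such that $f_l$ depends only on the $x_j$ with $|j-l|\le s$. Let $A=\nabla f(0)$ be its Jacobian at the equilibrium, and let $A_{[i',i]}$ be the block mapping slice $i$ to slice $i'$. The law is \emph{$\kappa$-transmitting}, for $\kappa>0$, if
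\begin{equation*}
 \|A_{[i\pm s,i]}\,w\|_\infty\ge\kappa\|w\|_\infty
\end{equation*}
for all $w$, whenever both slices exist.
\end{definition}

For a chain, this says that $|A_{l\pm s,l}|\ge\kappa$. For nearest-neighbor springs in any dimension, it says that the spring constants along one axis are bounded away from zero.

For quantitative statements we use a monomial dictionary. Let $\Pol$ be the space of local laws of range $s$ with components $f_l(x)=\sum_\alpha\theta_{l\alpha}x^\alpha$ of total degree at most $q$, and set
\begin{equation*}
 \|f\|=\max_l\sum_\alpha|\theta_{l\alpha}|.
\end{equation*}
For $L\ge1$, our hypothesis set is
\begin{equation*}
 \F=\{f\in\Pol:\ \|f\|\le L,\ f\text{ is $\kappa$-transmitting}\}.
\end{equation*}
The letters $c,C$ denote positive constants that depend only on $D,s,q,L,\kappa$ and may change between occurrences.

On a chain, the elements of $\Pol$ are one-dimensional interacting systems in the sense of \citet{goessmann}. By their Thm.~5, the laws we recover have a selection tensor representation with $2s+2$ activation types and tensor train ranks independent of $d$. Their main example, the Fermi-Pasta-Ulam-Tsingou (FPUT) law
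\begin{align}\label{eq:fput}
 f_l(x)={}&x_{l+1}-2x_l+x_{l-1}\\
 &+\beta_l(x_{l+1}-x_l)^3-\beta_l(x_l-x_{l-1})^3\nonumber
\end{align}
with $x_0=x_{d+1}=0$, is $1$-transmitting for all values of the $\beta_l$.

\section{Locality and aliasing}\label{sec:alias}

\subsection{A linear equation for the forces}

Differentiating $\Phi_t\circ\Phi_\sigma=\Phi_\sigma\circ\Phi_t$ at $\sigma=0$ and keeping the position components gives
\begin{equation}\label{eq:commute}
 B(z)f(x)=V(z)-\nabla_xX(z)\,v,\quad B:=\nabla_vX .
\end{equation}
This equation is exact for every $t$ and linear in $f$, and its coefficients are determined by $\Phi_t$. The difficulty is that $B$ need not be invertible. At the equilibrium,
\begin{equation}\label{eq:product}
 B_0:=B(0)=\frac{\sinh(t\sqrt A)}{\sqrt A}
 =t\prod_{j\ge1}\Big(I+\frac{t^2A}{\pi^2j^2}\Big)
\end{equation}
annihilates every normal mode of frequency $\pi j/t$.

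Locality enters twice. First, a local law is determined by its values on locally supported displacements, and these values are again locally supported. Second, only $O(t)$ factors in \eqref{eq:product} can be singular or nearly so, however large the lattice is. Their product is a polynomial in $A$ of degree $O(t)$. Its leading term carries the edge of a locally supported vector to a slice that no other term reaches. Hence $B_0$ is stably invertible on the vectors that matter.

\subsection{Uniqueness}

\begin{theorem}[Absence of local aliases]\label{thm:unique}
Let $f$ be a real-analytic, transmitting local law of range $s$. Let $\omega^2$ be the spectral radius of $\nabla f(0)$, let $t>0$, and put $N=\lfloor t\omega/\pi\rfloor$. Suppose that
\begin{equation*}
 b>2s(N+2).
\end{equation*}
If $g$ is any local law of range $s$, and the maps $\Phi_t$ of $f$ and $g$ are defined and equal on $(-r,r)^{2d}$, then $f=g$ on $(-r,r)^d$.
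\end{theorem}

The Nyquist condition is the case $N=0$. The theorem involves no dictionary, and $g$ need not be analytic or transmitting. Uncoupled oscillators show that some coupling is necessary. The next observation concerns the size, the equilibrium and the range.

\begin{rem}[Exact aliases]\label{rem:alias}
\leavevmode
\begin{enumerate}[(i)]
\item For every $t>0$ and $d\ge2$, there is a linear transmitting chain with $s=1$ and $N=2d-1$ that has an alias of range one. The size threshold is thus optimal up to a factor tending to four.
\item Let $f(x)=Ax$ with $A$ symmetric, and let $A\psi=-\omega_0^2\psi$ with $\|\psi\|_2=1$ and $0<\omega_0t\in2\pi\Z$. Then both $Ax+\psi$ and $Ax-3\omega_0^2\psi\langle\psi,x\rangle$ have the same map $\Phi_t$ as $f$.
\end{enumerate}
\end{rem}

Part (ii) applies to \eqref{eq:fput} with $\beta_l=0$ and $t=\sqrt2\,\pi$, for every odd $d$. The first alias is local but moves the equilibrium. The second keeps the equilibrium and adds a mean-field term. Its components are linear functions, so their tensor train ranks are at most two. Low rank alone therefore does not prevent aliasing.

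\section{Recovery by linear optimization}\label{sec:lp}

\subsection{Moment equations}

The derivatives of $X$ in \eqref{eq:commute} can be moved onto the distribution of the initial state. This combines two known devices: moment conditions from the commutation of a generator with its semigroup \citep{hansen}, and average derivatives computed from score functions \citep{stoker}.

Let $\mu$ be a compactly supported $C^1$ density with score $(S^x,S^v)=-\nabla\log\mu$. Integrating \eqref{eq:commute} by parts gives, for each site $l$,
\begin{equation}\label{eq:moment}
 \sum_{j,\alpha}\theta_{j\alpha}\E_\mu[X_lx^\alpha S^v_j]
 =\E_\mu[V_l]-\sum_j\E_\mu[X_lv_jS^x_j].
\end{equation}
Each expectation is linear in the final state, so the noise causes no bias. We use product densities built from
\begin{equation*}
 \chi_\eta(u)=\eta^{-1}\cos^2\big(\pi u/(2\eta)\big),\qquad|u|\le\eta .
\end{equation*}
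Each of them concentrates, in a window around one site, on a small local displacement. They can be sampled directly, or obtained from random data by reweighting. Truncating the sums in \eqref{eq:moment} and estimating the expectations gives a sparse linear system $\hat Tf\approx\hat u$, specified in App.~\ref{app:learn}. The estimator $\hat f$ is a solution of the linear program
\begin{equation}\label{eq:lp}\tag{$P_t$}
 \operatorname*{minimize}_{g\in\Pol}\ \|\hat Tg-\hat u\|_\infty
 \quad\text{subject to}\quad\|g\|\le L .
\end{equation}
It requires neither an initial guess nor the integration of a differential equation.

\subsection{Sample complexity}

\begin{theorem}[Recovery from slow snapshots]\label{thm:learn}
Let $t\ge1$, $b\ge Ct$, $f\in\F$ and $\eps,\delta\in(0,1)$. Put
\begin{equation*}
 m_0=\eps^{-2}\log^{2D}(2/\eps)\,\log(2d/\delta).
\end{equation*}
In each of the following cases, \eqref{eq:lp} is set up and solved in time polynomial in $m$ and $d$, and $\|\hat f-f\|\le\eps$ with probability at least $1-\delta$.
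\begin{enumerate}[(i)]
\item \emph{Prepared states.} The initial states follow a small-amplitude design that does not depend on $f$, and $m\ge e^{Ct}m_0$.
\item \emph{Random states.} All initial coordinates are independent with density $\chi_1$. For a known $R\ge1$, all trajectories from $[-1,1]^{2d}$ keep their positions in $[-R,R]$ up to time $t$, and $m\ge\exp(C(tR^q)^{D+1})\,m_0$.
\item \emph{Uniform harmonic part.} The lattice is a chain, $s=1$, and $A_{l\pm1,l}=a$, $A_{ll}=-2a-a_0$ for unknown $a\ge\kappa$ and $a_0\ge0$. The initial states follow a small-amplitude design that does not depend on $f$, and $m\ge(2t)^Cm_0$.
\end{enumerate}
\end{theorem}

Case (iii) covers \eqref{eq:fput} with arbitrary bounded $\beta_l$. Case (ii) concerns data at unit amplitude, where the motion is fully non-linear. It covers \eqref{eq:fput} with constant $\beta_l=\beta\ge0$, on a chain or a ring, with $R=Ct^{5/3}$ (App.~\ref{app:fput}).

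If all sites obey the same law, an average over space can replace the repetition of the experiment.

\begin{corollary}[Two snapshots of one trajectory]\label{cor:one}
Let $f\in\F$ be translation invariant on the torus, with $t\ge1$ and $b\ge Ct$. Assume the initial distribution and the bound $R$ of Thm.~\ref{thm:learn}(ii), but let $m=1$. With spatially averaged coefficients, \eqref{eq:lp} achieves
\begin{equation*}
 \|\hat f-f\|\le\exp\big(C(tR^q)^{D+1}\big)\,\frac{(\log d)^{2D}}{\sqrt d}
\end{equation*}
with probability at least $9/10$.
\end{corollary}

\subsection{The price of slow sampling}

The exponential factor in Thm.~\ref{thm:learn}(i) is a property of the problem.

\begin{theorem}[Lower bound]\label{thm:lower}
Consider chains with $s=2$, $\kappa=1/200$, $L=3000$ and any $q\ge1$, under standard Gaussian noise. Let $t\ge1$, $d\ge40t$ and $0<\eps\le1/3$. Suppose that a procedure chooses $m$ initial states in $[-1,1]^{2d}$, possibly adaptively, and recovers every $f\in\F$ to accuracy $\eps$ with probability at least $2/3$. Then
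\begin{equation*}
 m\ge c\,e^{t}\eps^{-2}\log(d/t).
\end{equation*}
\end{theorem}

For this class and $d\ge Ct^2$, the minimax number of snapshot pairs is therefore $e^{\Theta(t)}\eps^{-2}\log d$, up to a factor $O(\log^2(2/\eps))$. The hard instances perform Bloch oscillations, which return a local excitation almost exactly to its starting point at the moment of the second snapshot.

\section{Recovery without velocities}\label{sec:config}

We finally consider data that consist of configurations only. Let $X^f(y)$ be the value at time $t$ of the solution of
\begin{equation*}
 \frac{d^\nu x}{d\sigma^\nu}=f(x),\qquad x(0)=y,\qquad\nu\in\{1,2\},
\end{equation*}
where for $\nu=2$ the system is released from rest. Equation~\eqref{eq:commute} is no longer available. We use instead the far tails of $X^f$. A signal that reaches a very distant site by time $t$ must have left almost at time zero, so these tails record the early motion.

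\begin{theorem}[Recovery from configurations]\label{thm:config}
Consider chains with $s=1$, and let $\nu\in\{1,2\}$ and $t>0$. There is a constant $K$, depending only on $q,L,\kappa,t$, with the following property. For every $d\ge K$ there is a set $Y$ of at most $K$ initial configurations such that, for all $f,g\in\F$,
\begin{equation}\label{eq:stable}
 \|f-g\|\le K\max_{y\in Y}\|X^f(y)-X^g(y)\|_\infty .
\end{equation}
For $\eps,\delta\in(0,1)$, the law is recovered to accuracy $\eps$ with probability at least $1-\delta$ from $K\eps^{-2}\log(2d/\delta)$ noisy final configurations. For fixed $q,L,\kappa,t$, this takes time polynomial in $d$, $1/\eps$ and $\log(1/\delta)$.
\end{theorem}

\begin{rem}[Failure at range two]\label{rem:two}
Let $H$ be tridiagonal with non-zero couplings, and let $J$ be the planar rotation by $\pi/2$. For $\nu=1$, the matrices $H\otimes I_2$ and $H\otimes I_2+(2\pi/t)I\otimes J$ have the same exponential at time $t$. For $\nu=2$, the matrices $-H^2$ and $-(H+(2\pi/t)I)^2$ both give $X(y)=\cos(tH)y$. These laws are transmitting with $s=2$, on arbitrarily long chains.
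\end{rem}

\section{Conclusion and outlook}

Locality was introduced into the learning of governing equations to reduce the number of parameters. We have shown that it also removes the need for fast sampling. For transmitting Newtonian laws with a known equilibrium, the Nyquist condition is replaced by the requirement that the side of the lattice be at least proportional to $t$. Bounded polynomial laws are then recovered by convex optimization, at a statistical cost logarithmic in the number of sites.

Our guarantees require the initial states to be known exactly, and \eqref{eq:lp} also uses their density. The estimator for random states draws its information from windows that happen to start near the equilibrium, which makes its constant large. We do not know the optimal dependence on $t$ in that setting, and the constant in Thm.~\ref{thm:config} is not explicit. It also remains open whether an inhomogeneous law can be recovered from a single slowly sampled trajectory.

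\onecolumn
\appendices

\section*{\Large Appendices}

\noindent App.~\ref{app:unique} proves the uniqueness theorem and verifies the exact aliases. App.~\ref{app:regular} collects estimates on the flow, which App.~\ref{app:learn} turns into the recovery guarantees. App.~\ref{app:lower} proves the lower bound, and App.~\ref{app:config} treats data without velocities. App.~\ref{app:fput} bounds the FPUT trajectories. A vector is called \emph{$k$-local} if it vanishes at all sites at distance greater than $2s$ from $k$.

\section{Proof of Theorem \ref{thm:unique} and Observation \ref{rem:alias}}\label{app:unique}

The following lemma is related in spirit to the two-time uniqueness theorems for discrete Schr\"odinger equations on infinite lattices \citep{jaming}.

\begin{lemma}[Transmission]\label{lem:trans}
Let $A=\nabla f(0)$ for a $\kappa$-transmitting law of range $s$. Let $N\ge0$ be an integer with $b>2s(N+2)$, and put
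\begin{equation*}
 Q=\prod_{j=1}^N\Big(I+\frac{t^2A}{\pi^2j^2}\Big),\qquad
 c_N=\frac{(t/\pi)^{2N}}{(N!)^2},\qquad
 Z=\frac{e^{t\sqrt{\|A\|_\infty}}}{c_N\kappa^N}.
\end{equation*}
Then every $k$-local vector $w$ satisfies $\|w\|_\infty\le(1+Z)^{4s+1}\|Qw\|_\infty$.
\end{lemma}

\begin{proof}
The vector $w$ lives on the slices $i$ with $|i-k_1|\le2s$. In a box, we may assume after a reflection that slice $k_1+s(N+2)$ exists. On a torus, the slices $k_1-s(N+2),\dots,k_1+s(N+2)$ are distinct, so $N$ applications of $A$ to $w$ do not wrap around.

Let $w_{[i]}$ be the part of $w$ on slice $i$, and consider slice $i+sN$ of $Qw$. The slices of $w$ below $i$ do not contribute to it. Slice $i$ contributes only through the leading term $c_NA^N$ of $Q$, and its contribution is
\begin{equation*}
 c_NA_{[i+sN,\,i+s(N-1)]}\cdots A_{[i+s,\,i]}\,w_{[i]},
\end{equation*}
which has norm at least $c_N\kappa^N\|w_{[i]}\|_\infty$. The product formula for $\sinh$ gives $\|Q\|_\infty\le e^{t\sqrt{\|A\|_\infty}}$. With $M_i=\max_{i'\ge i}\|w_{[i']}\|_\infty$, we obtain $\|w_{[i]}\|_\infty\le Z(\|Qw\|_\infty+M_{i+1})$, and hence
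\begin{equation*}
 \|Qw\|_\infty+M_i\le(1+Z)\big(\|Qw\|_\infty+M_{i+1}\big).
\end{equation*}
Start from $M_{k_1+2s+1}=0$ and descend through at most $4s+1$ slices.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:unique}]
The factors of \eqref{eq:product} with $j>N$ are invertible, because $t^2\omega^2<\pi^2j^2$. Their product converges absolutely and is therefore invertible. By Lemma~\ref{lem:trans}, $B_0$ is injective on $k$-local vectors for every $k$.

Put $h=g-f$. Both laws satisfy \eqref{eq:commute} with the same $X$ and $V$, so $B(y,0)h(y)=0$ for $y\in(-r,r)^d$. Fix $k$ and restrict $y$ to the cube of vectors supported within distance $s$ of $k$. Since $h$ has range $s$ and $h(0)=0$, the vector $h(y)$ is $k$-local.

The Gram determinant of the restriction of $B(y,0)$ to $k$-local vectors is analytic on this cube, because $f$ is analytic. It is non-zero at $y=0$, and hence on a dense subset. Thus $h(y)=0$ on that subset, and on the whole cube by continuity. As $h_k$ depends on no other variables, it vanishes on $(-r,r)^d$.
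\end{proof}

\begin{proof}[Proof of Observation~\ref{rem:alias}]
(i) We use the matrix of the perfect state transfer chain \citep{christandl}. Let $H$ be the symmetric tridiagonal matrix of size $2d$ with zero diagonal and $H_{i,i+1}=\sqrt{i(2d-i)}$. It is twice the $x$-component of a spin $d-\frac12$, so its eigenvalues are $\pm1,\pm3,\dots,\pm(2d-1)$. The restriction of $H^2$ to the odd indices is tridiagonal with positive couplings. It is similar, through $H$, to the restriction to the even indices, so its eigenvalues are $1,9,\dots,(2d-1)^2$. Let $A$ be this restriction multiplied by $-(\pi/t)^2$. All frequencies of $A$ and of $9A$ are odd multiples of $\pi/t$, so both laws have $\Phi_t=-I$.

(ii) Under the first law, $x-\psi/\omega_0^2$ follows the dynamics of $f$, and $(\psi,0)$ is a fixed point of the linear map $\Phi_t$. The second law changes the frequency of the mode $\psi$ to $2\omega_0$ and leaves the orthogonal modes unchanged.
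\end{proof}

\section{Estimates on the flow}\label{app:regular}

For a length $\lambda\ge1$ and a site $k$, define
\begin{equation*}
 \|w\|_{(k)}=\max_je^{-|j-k|/\lambda}|w_j|,
\end{equation*}
where $|z_j|=\max(|x_j|,|v_j|)$ for phase space vectors. Note that $\|w\|_\infty=\max_k\|w\|_{(k)}$. Propagation bounds of the type \eqref{R1} below are classical \citep{marchioro}.

\begin{definition}[Regularity]
Let $0<r\le1$ and $\Gamma\ge\max(2,\lambda,1/r)$. A law is \emph{$(\Gamma,\lambda,r)$-regular} if $\Phi_t$ is defined on $[-r,r]^{2d}$ and, for all $z$ in this cube and all sites $k$,
\begin{align}
 \|\nabla\Phi_t(z)w\|_{(k)}&\le\Gamma\|w\|_{(k)}&&\text{for all }w\in\R^{2d},\label{R1}\\
 \|(B(z)-B_0)w\|_{(k)}&\le\Gamma\|z\|_{(k)}\|w\|_\infty&&\text{for all }w\in\R^d,\label{R2}\\
 \|w\|_\infty&\le\Gamma\|B_0w\|_{(k)}&&\text{for all $k$-local }w.\label{R3}
\end{align}
\end{definition}

Integrating \eqref{R1} gives $\|\Phi_t(z)-\Phi_t(z')\|_{(k)}\le\Gamma\|z-z'\|_{(k)}$ and $\|\Phi_t(z)\|_\infty\le\Gamma$.

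\begin{lemma}\label{lem:regular}
In the three cases of Thm.~\ref{thm:learn}, the law $f$ is regular with
\begin{equation*}
 \text{(i)}\ \lambda=1,\ \Gamma=1/r=e^{Ct};\qquad
 \text{(ii)}\ \lambda=r=1,\ \Gamma=e^{CtR^q};\qquad
 \text{(iii)}\ \lambda=t,\ \Gamma=1/r=(2t)^C.
\end{equation*}
\end{lemma}

\begin{proof}
For $\|x\|_\infty\le R$, the matrix $\nabla f(x)$ has range $s$ and absolute row sums at most $qLR^q$. Row $j$ of $\nabla f(x)-A$ has absolute sum at most $q^2LR^q\max_{|i-j|\le s}|x_i|$. Hence
\begin{equation}\label{eq:jac}
\begin{split}
 \|\nabla f(x)w\|_{(k)}&\le CR^q\|w\|_{(k)},\\
 \|(\nabla f(x)-A)w\|_{(k)}&\le CR^q\min\big\{\|x\|_{(k)}\|w\|_\infty,\ \|x\|_\infty\|w\|_{(k)}\big\}.
\end{split}
\end{equation}

\emph{Proof of \eqref{R1}.} We find a number $G$ that bounds $\nabla\Phi_\sigma(z)$ in all the norms $\|\cdot\|_{(k)}$, for $0\le\sigma\le t$ and $\|z\|_\infty\le r$. In case (ii), Gronwall's inequality and \eqref{eq:jac} give $G=e^{CtR^q}$. In case (i), we have $\|z(\sigma)\|_\infty\le e^{L\sigma}\|z\|_\infty$ as long as the left side is at most one. For $r\le e^{-Lt}$ the same argument therefore applies with $R=1$.

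In case (iii), $A$ is symmetric with spectrum in $[-L,0]$. The linear propagator $U(\sigma)=\nabla\Phi_\sigma(0)$ thus has entries bounded by $Ct$. Its entries between sites at distance $j$ are also bounded by
\begin{equation}\label{eq:cone}
 \sum_{i\ge j}\frac{(Lt)^i}{i!}\le e^{e^2Lt-2j}.
\end{equation}
Use the first bound for $j\le e^2Lt$ and the second for larger $j$, and sum against $e^{j/t}$. This bounds $U(\sigma)$ by $Ct^2$ in every norm $\|\cdot\|_{(k)}$, and hence in $\|\cdot\|_\infty$. On the unit cube, $\|f(x)-Ax\|_\infty\le L\|x\|_\infty^2$. For $r\le ct^{-5}$, Duhamel's formula and a continuity argument give $\|z(\sigma)\|_\infty\le Ct^2r\le1$. Duhamel's formula for the variational equation, with \eqref{eq:jac}, shows that the best constant obeys $G\le Ct^2+Ct^5rG$. For small $c$ we conclude that $G\le Ct^2$.

\emph{Proof of \eqref{R2}.} Let $\xi(\sigma)$ and $\xi_0(\sigma)$ solve the variational equations along the trajectories from $z$ and from $0$, with initial data $(0,w)$. Their difference solves
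\begin{equation*}
 \ddot\zeta=A\zeta+\big(\nabla f(x(\sigma))-A\big)\xi
\end{equation*}
with zero initial data. We have $\|x(\sigma)\|_{(k)}\le G\|z\|_{(k)}$ and $\|\xi\|_\infty\le G\|w\|_\infty$. Duhamel's formula and \eqref{eq:jac} give \eqref{R2} with the constant $CR^qtG^3$, where $R=1$ in cases (i) and (iii).

\emph{Proof of \eqref{R3} in cases (i) and (ii).} The matrix $A$ has norm at most $e^sL$ with respect to $\|\cdot\|_{(k)}$. Take $N=\lceil t\sqrt{2e^sL}/\pi\rceil\le Ct$, so that $b\ge Ct$ ensures $b>2s(N+2)$. For $j>N$, the $j$th factor of \eqref{eq:product} differs from $I$ by at most $N^2/(2j^2)\le1/2$. Its inverse thus has norm at most $e^{N^2/j^2}$. Multiplying these bounds gives $\|Qw\|_{(k)}\le e^N\|B_0w\|_{(k)}$.

The vector $Qw$ is supported within distance $s(N+2)$ of $k$, so $\|Qw\|_\infty\le e^{Ct}\|Qw\|_{(k)}$. Moreover, $c_N\ge(t/(\pi N))^{2N}\ge e^{-Ct}$, so $Z\le e^{Ct}$. Lemma~\ref{lem:trans} now gives \eqref{R3}.

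\emph{Proof of \eqref{R3} in case (iii).} With $\vartheta_j=\pi j/(d+1)$, the normal modes and their frequencies are
\begin{equation*}
 \psi_j(l)=\sqrt{2/(d+1)}\,\sin(l\vartheta_j),\qquad
 \omega(\vartheta_j)^2=a_0+2a-2a\cos\vartheta_j .
\end{equation*}
For $0<\gamma<1$, the set of $\omega\in[0,\sqrt L]$ with $|\sin t\omega|<\gamma$ consists of at most $Ct$ intervals of total length at most $C\gamma$. Its preimage under $\vartheta\mapsto\omega(\vartheta)$ consists of at most $Ct$ intervals of total length at most $C\sqrt\gamma$. It therefore contains at most $C\sqrt\gamma(d+1)+Ct$ of the $\vartheta_j$. For a small constant $\gamma$ and $d\ge Ct$, this number is at most $(d+1)/20$.

A $k$-local vector has at most five non-zero entries, so $|\langle\psi_j,w\rangle|^2\le10\|w\|_2^2/(d+1)$. At least half of $\|w\|_2^2$ thus lies in modes with $|\sin t\omega|\ge\gamma$. The eigenvalues of $B_0$ are $\sin(t\omega)/\omega$, so $\|B_0w\|_2\ge c\|w\|_2$. By \eqref{eq:cone}, the sites at distance greater than $Ct$ from $k$ carry at most half of this norm. Hence $\|B_0w\|_{(k)}\ge ct^{-1/2}\|w\|_\infty$.
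\end{proof}

\section{Proof of Theorem \ref{thm:learn} and Corollary \ref{cor:one}}\label{app:learn}

\subsection{The linear system}

Take $(\Gamma,\lambda,r)$ from Lemma~\ref{lem:regular} and set
\begin{equation*}
 \rho=\frac1{4\Gamma^2},\qquad\eta=\Gamma^{-C_1},\qquad
 n=\lceil\lambda\log(1/\eta)\rceil,\qquad
 n'=n+\big\lceil\lambda\log\big(1/(\eta\eps)\big)\big\rceil .
\end{equation*}
Here $C_1$ is a sufficiently large constant; in particular, $\eta\le\rho$ and $n\ge2s$. The constants $C$ up to and including \eqref{eq:error} do not depend on $C_1$.

Let $Y_k$ be the set of vectors supported within distance $s$ of $k$, with entries in $\{0,\rho/q,2\rho/q,\dots,\rho\}$. For $y\in Y_k$, a \emph{$(k,y)$-probe} is a product density $\mu$ supported in $[-r,r]^{2d}$ with the following two properties. Each factor is a translate of $\chi_\eta$ or of $\chi_1$. At the sites with $|j-k|\le n$, the factors are $\chi_\eta(x_j-y_j)\chi_\eta(v_j)$. On the support of a probe,
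\begin{equation}\label{eq:probe}
 \|z-(y,0)\|_{(k)}\le\max(\eta,e^{-n/\lambda})=\eta .
\end{equation}
Each component of its score has second moment at most $\pi^2/\eta^2$.

Fix one probe $\mu$ for each pair $(k,y)$. For $|l-k|\le n$ and $h\in\Pol$, define
\begin{equation*}
 (Th)_{k,y,l}=\sum_{|j-k|\le n'}\E_\mu[X_l\,h_j(x)S^v_j],\qquad
 u_{k,y,l}=\E_\mu[V_l]-\sum_{|j-k|\le n'}\E_\mu[X_l\,v_jS^x_j].
\end{equation*}
Here $X$ and $V$ always belong to the true law $f$. Let $\Pi$ be the restriction to the sites with $|j-k|\le n'$. Integration by parts gives
\begin{equation*}
 (Th)_{k,y,l}=\E_\mu[B(z)\Pi h(x)]_l .
\end{equation*}
By \eqref{eq:commute}, $(u-Tf)_{k,y,l}$ is component $l$ of $\E_\mu[\nabla X(z)(I-\Pi)(v,f(x))]$. Applying \eqref{R1} at the site $l$ yields
\begin{equation}\label{eq:residual}
 \|Tf-u\|_\infty\le\Gamma Le^{-(n'-n)/\lambda}\le\Gamma L\eta\eps .
\end{equation}

\begin{lemma}[Conditioning]\label{lem:coercive}
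Every $h\in\Pol$ satisfies $\|h\|\le C\Gamma^{2q+1}\|Th\|_\infty$.
\end{lemma}

\begin{proof}
Fix $k$ and $y\in Y_k$. The vector $w=h(y)$ is $k$-local, so $\Pi w=w$. On the support of the probe, \eqref{eq:probe} gives $\|h(x)-w\|_{(k)}\le qe^s\eta\|h\|$ and $\|z\|_{(k)}\le2\rho$. By \eqref{R1} and \eqref{R2},
\begin{equation*}
 \|B(z)\Pi h(x)-B_0w\|_{(k)}\le C\Gamma\eta\|h\|+2\Gamma\rho\|w\|_\infty
 =C\Gamma\eta\|h\|+\frac{\|w\|_\infty}{2\Gamma}.
\end{equation*}
The components of $\E_\mu[B\Pi h]$ within distance $n$ of $k$ are entries of $Th$. The other components are bounded by $\Gamma\|h\|$ and have weight at most $\eta$. Thus $\|\E_\mu[B\Pi h]\|_{(k)}\le\|Th\|_\infty+\Gamma\eta\|h\|$. Together with \eqref{R3}, these bounds give
\begin{equation*}
 |h_k(y)|\le\|w\|_\infty\le2\Gamma\big(\|Th\|_\infty+C\Gamma\eta\|h\|\big).
\end{equation*}
Interpolation on the grid $Y_k$ bounds the absolute coefficient sum of $h_k$ by $C\rho^{-q}\max_{y\in Y_k}|h_k(y)|$. Maximizing over $k$, we obtain
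\begin{equation*}
 \|h\|\le C\Gamma^{2q+1}\|Th\|_\infty+C\Gamma^{2q+2}\eta\|h\| .
\end{equation*}
For large $C_1$, the last term is at most $\|h\|/2$.
\end{proof}

Suppose that each of the expectations
\begin{equation}\label{eq:entries}
 \E_\mu[X_lx^\alpha S^v_j],\qquad\E_\mu[X_lv_jS^x_j],\qquad\E_\mu[V_l]
\end{equation}
occurring in $T$ and $u$ is estimated to accuracy $\zeta/(2n'+1)^D$. These estimates define $\hat T$ and $\hat u$, with $\|(\hat T-T)h\|_\infty\le\zeta\|h\|$ and $\|\hat u-u\|_\infty\le2\zeta$. Since $f$ is feasible for \eqref{eq:lp}, we have $\|\hat T(\hat f-f)\|_\infty\le2\|\hat Tf-\hat u\|_\infty$. Using $\|\hat f-f\|\le2L$, the bound \eqref{eq:residual} and Lemma~\ref{lem:coercive}, we conclude that
\begin{equation}\label{eq:error}
 \|\hat f-f\|\le C\Gamma^{2q+1}(\Gamma\eta\eps+\zeta).
\end{equation}
For $\zeta=\eta\eps$ and large $C_1$, the right side is at most $\eps$.

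\subsection{Estimating the coefficients}

We use the median-of-means estimator. Given independent samples of variance at most $v$ and an accuracy $0<a\le\sqrt v$, it attains this accuracy with probability at least $1-\delta'$ from $O(va^{-2}\log(2/\delta'))$ samples \citep{lugosi}.

Replacing $X$ and $V$ by their noisy values leaves the means \eqref{eq:entries} unchanged. The second moments of the integrands are then at most $C\Gamma^2/\eta^2$. There are at most $Cd^3$ such means, and $n'\le\Gamma^C\log(2/\eps)$. By a union bound, $\Gamma^Cm_0$ samples from each probe suffice for $\zeta=\eta\eps$.

\emph{Cases (i) and (iii).} Color the sites greedily with at most $(2(n+s)+1)^D$ colors, so that sites of equal color are at distance greater than $n+s$. For each color and each of the $(q+1)^{(2s+1)^D}$ grid patterns, place the pattern around every site of that color, omitting entries outside the lattice. Set all other positions and all velocities to zero. Then perturb every coordinate independently with density $\chi_\eta$.

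The resulting density is supported in $[-2\rho,2\rho]^{2d}\subset[-r,r]^{2d}$. It is a probe for all sites of the chosen color simultaneously, and every pair $(k,y)$ is covered in this way. There are at most $\Gamma^C$ such densities, so $m\ge\Gamma^Cm_0$ suffices. Lemma~\ref{lem:regular} turns this into the stated bounds.

\emph{Case (ii).} Let $\mu_0$ be the sampling density. Choose the probes whose factors are $\chi_1$ at all sites with $|j-k|>n$. Multiplying each integrand by $\mu/\mu_0$ gives an unbiased estimate under $\mu_0$. Its second moment increases by at most the factor
\begin{equation*}
 \sup\frac{\mu}{\mu_0}\le(2/\eta)^{2(2n+1)^D}\le\exp\big(C(tR^q)^{D+1}\big),
\end{equation*}
where we used $\chi_1\ge1/2$ on $[-1/2,1/2]$. The same samples serve for all probes, which gives the stated bound.

In all cases, \eqref{eq:lp} has $O(d)$ variables and $O(d^2)$ constraints. Rounding its data within the accuracy above has no effect on the bounds. This proves Thm.~\ref{thm:learn}. \hfill\qed

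\subsection{Spatial averaging}

To prove Cor.~\ref{cor:one}, take $\eps=d^{-1/2}$ and the probes of case (ii). Let $K$ denote quantities of the form $\exp(C(tR^q)^{D+1})$, so that $n'\le K\log d$.

Fix one of the expectations \eqref{eq:entries} relative to the center $k$, and let $W_k$ be its reweighted noisy integrand. By translation invariance, the mean of $W_k$ does not depend on $k$. Its second moment is at most $K$. We estimate the mean by $\overline W=d^{-1}\sum_kW_k$.

Define $W_k'$ in the same way as $W_k$, but evaluate $\Phi_t$ after setting to zero all initial coordinates at distance greater than $2n'$ from $k$. By \eqref{R1}, this changes $X_l$ and $V_l$ by at most $\Gamma e^{-n'}\le\Gamma\eps$. Hence $\|W_k-W_k'\|_{L^2}\le K\eps$. The variables $W_k'$ and $W'_{k'}$ are independent when $|k-k'|>4n'$. The standard deviation of $\overline W$ is therefore at most
\begin{equation*}
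 K\eps+K(8n'+1)^{D/2}d^{-1/2}\le K(\log d)^{D/2}d^{-1/2}.
\end{equation*}
Up to translation, there are at most $K(\log d)^D$ expectations. By Chebyshev's inequality and a union bound, all errors are at most $K(\log d)^Dd^{-1/2}$ with probability at least $9/10$. Apply \eqref{eq:error} with $\zeta=K(\log d)^{2D}d^{-1/2}$. \hfill\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Put $n=\lceil t\rceil$. Choose $M=\lfloor d/(2n+1)\rfloor\ge8$ disjoint intervals of $2n+1$ sites, with centers $k_1,\dots,k_M$. Let $H=H_0+H_1$, where $H_1$ has the entries $1/10$ on the first off-diagonals and zeros elsewhere. The matrix $H_0$ is diagonal, with
\begin{equation*}
 (H_0)_{jj}=\frac{2\pi}{t}(2n+j-k_i)\qquad\text{for }|j-k_i|\le n,
\end{equation*}
and $(H_0)_{jj}=4\pi n/t$ at the remaining sites. These entries lie in $[2\pi,12\pi]$, and $e^{\mathrm itH_0}=I$. In the $\ell^1$ and $\ell^\infty$ operator norms, $\|H\|\le38$ and $\|H^{-1}\|\le1$.

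The linear law $A=-H^2$ has range two, and its outer couplings are $-1/100$. Its time-$t$ map is
\begin{equation*}
 \Phi=\begin{pmatrix}\cos tH&H^{-1}\sin tH\\-H\sin tH&\cos tH\end{pmatrix}.
\end{equation*}

\emph{Revival at the centers.} We follow the standard calculation for Bloch oscillations \citep{dunlap}. Let $k$ be a center. Expand $e^{\mathrm itH}e_k$ in the Dyson series generated by $e^{-\mathrm i\sigma H_0}H_1e^{\mathrm i\sigma H_0}$. The terms of order at most $n$ involve only the interval around $k$. They therefore agree with the terms on $\Z$ generated by
\begin{equation*}
 \tfrac1{10}\big(e^{-2\pi\mathrm i\sigma/t}\Sigma+e^{2\pi\mathrm i\sigma/t}\Sigma^{-1}\big),\qquad\Sigma e_j=e_{j+1}.
\end{equation*}
These operators commute at different times, and their integral over $[0,t]$ is zero. Hence the terms of orders $1,\dots,n$ vanish, and
\begin{equation*}
 \|e^{\mathrm itH}e_k-e_k\|_1\le\sum_{j>n}\frac{(t/5)^j}{j!}\le\sum_{j>n}(e/5)^j\le Ce^{-t/2}.
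\end{equation*}
Take real and imaginary parts, and recall that the four blocks of $\Phi-I$ are symmetric. In each block, row $k$ and column $k$ then have $\ell^1$ norm at most $Ce^{-t/2}$.

\emph{The hypotheses.} Let $S_i=I+3\eps\,e_{k_i}e_{k_i}^T$ and $A_i=S_iAS_i^{-1}$. Each entry of $A$ is changed by a factor in $[1/2,2]$, so the laws $A_i$ belong to $\F$. We have $|A_{k_i,k_i+1}|\ge4\pi/10>1$. This entry is multiplied by $1+3\eps$ in $A_i$ and is unchanged in all other $A_{i'}$. The $M$ laws are thus more than $2\eps$ apart, and a successful procedure identifies $i$.

The map $\Phi_i$ of $A_i$ arises from $\Phi$ by conjugating each block with $S_i$. This changes only the off-diagonal entries in row and column $k_i$, so
\begin{equation*}
 \|(\Phi_i-\Phi)z\|_2\le C\eps e^{-t/2}\qquad\text{for }\|z\|_\infty\le1 .
\end{equation*}
Let $P_i$ and $P_0$ be the distributions of the full record under $A_i$ and $A$. The chain rule for relative entropy, which allows adaptive choices, gives $\mathrm{KL}(P_i\|P_0)\le Cm\eps^2e^{-t}$.

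By Fano's inequality \citep{tsybakov}, the average probability of identifying $i$ is at most $(\max_i\mathrm{KL}(P_i\|P_0)+\log2)/\log M$. As $M\ge8$, a success probability of $2/3$ requires $Cm\eps^2e^{-t}\ge\frac13\log M\ge c\log(d/t)$. \hfill\qed

\section{Proof of Theorem \ref{thm:config}}\label{app:config}

In this appendix, $\lambda=1$ and $K$ denotes constants depending only on $q,L,\kappa,t$. Constants $K_n$ may also depend on $n$. The symbol $o(1)$ refers to $n\to\infty$, uniformly in $d$, the sites and the laws.

\subsection{A priori bounds}

Choose $r_0>0$ so small that the solutions stay in the unit polydisc up to time $t$, for all complex $y$ with $\|y\|_\infty\le r_0$ and all laws with complex coefficients and norm at most $4L$. Then $X^f(y)$ is holomorphic in $(f,y)$. Gronwall's inequality gives $\|X^f(y)-X^f(y')\|_{(l)}\le K\|y-y'\|_{(l)}$.

Let $\|f\|,\|g\|\le2L$ and $\Delta=X^g-X^f$. Cauchy's estimate along the segment from $f$ to $g$ yields
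\begin{equation}\label{eq:apriori}
 \|\Delta(y)\|_\infty\le K\|g-f\|,\qquad
 |\Delta_l(y)-\Delta_l(y')|\le K\|g-f\|\,\|y-y'\|_{(l)} .
\end{equation}
Write $[\Delta]_p$ for the largest modulus of a Taylor coefficient of total degree $p$ at $y=0$, among all components of $\Delta$. Cauchy's estimate in $y$ gives $[\Delta]_p\le K\|g-f\|$ for $p\le q$. The main work is to prove the converse for $f,g\in\F$ and large $d$:
\begin{equation}\label{eq:taylor}
 \|g-f\|\le K\max_{1\le p\le q}[\Delta]_p .
\end{equation}

\subsection{Tails of the propagators}

Let $A$ be tridiagonal, with complex entries of modulus at most $3L$. For $\mu\in\{0,\nu-1\}$ and $0\le\sigma\le t$, put
\begin{equation*}
 E_\mu(\sigma)=\sum_{j\ge0}\frac{\sigma^{\nu j+\mu}A^j}{(\nu j+\mu)!}.
\end{equation*}
Thus $E_0$ propagates initial configurations and $E_{\nu-1}$ propagates sources. For $n=|l-k|$, let $a_{lk}=(A^n)_{lk}$ be the product of the couplings leading from $k$ to $l$. Let $\bar A_{lk}$ be the mean of the $n+1$ diagonal entries from $k$ to $l$.

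Expand $(A^{n+r})_{lk}$ as a sum over walks, and factor out the first crossing of each of the $n$ bonds. This gives $(A^{n+r})_{lk}=a_{lk}P_r$, where $P_r$ is a polynomial in the entries of $A$ with
\begin{equation*}
 P_0=1,\qquad P_1=(n+1)\bar A_{lk},\qquad|P_r|\le\binom{n+r}{r}(9L)^r .
\end{equation*}
Consequently,
\begin{equation}\label{eq:tail}
 E_\mu(\sigma)_{lk}=a_{lk}\frac{\sigma^{\nu n+\mu}}{(\nu n+\mu)!}\,\gamma^\mu_{lk}(\sigma),\qquad
 \gamma^\mu_{lk}(\sigma)=\sum_{r\ge0}\frac{(\nu n+\mu)!}{(\nu n+\nu r+\mu)!}\,\sigma^{\nu r}P_r .
\end{equation}
The $r$th term is at most $(9Lt^\nu/(n+1)^{\nu-1})^r/r!$ in modulus. Hence $|\gamma^\mu_{lk}|\le K$ for all $n$.

For $\nu=2$, the first two terms give $\gamma^\mu_{lk}(\sigma)=1+\sigma^2\bar A_{lk}/(4n)+O(n^{-2})$. For $\nu=1$, fix $r\ge1$. The walks without backward steps contribute to $P_r$ the complete homogeneous polynomial of degree $r$ in the $n+1$ diagonal entries, which equals $P_1^r/r!+O(n^{r-1})$. There are only $O(n^{r-1})$ other walks. Dominated convergence gives $\gamma^0_{lk}(\sigma)=e^{\sigma\bar A_{lk}}+o(1)$.

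In both cases, $\gamma^\mu_{lk}(\sigma)\ge1/K$ for real $A$ and large $n$. Moreover, with $\tau_n=t$ for $\nu=1$ and $\tau_n=t^2/(4n)$ for $\nu=2$,
\begin{equation}\label{eq:gamma}
 \gamma^0_{lk}(t)=\exp\big(\tau_n(\bar A_{lk}+\epsilon_{lk}(A))\big),
\end{equation}
where $\epsilon_{lk}$ is holomorphic in the entries of $A$ and uniformly $o(1)$.

\subsection{The linear part}

Let $A=\nabla f(0)$ and $A'=\nabla g(0)$ for $f,g\in\F$. Let $U$ and $U'$ be their matrices $E_0(t)$, so that $[\Delta]_1$ is the largest entry of $|U'-U|$. Put $F=A'-A$. Let $M$ be the largest entry of $|F|$, and $M_{\rm off}$ its largest off-diagonal entry. We show that $M\le K[\Delta]_1$, using two length scales.

For large $n$, the entries of $U$ at distance $n$ have modulus at least $1/K_n$. Since $M\le2L$, we may assume that $[\Delta]_1$ is less than half of this bound for the finitely many $n$ used below. The corresponding entries of $U$ and $U'$ then have equal signs. Cauchy's estimate gives $|\epsilon_{lk}(A')-\epsilon_{lk}(A)|\le o(1)M$. Taking logarithms in \eqref{eq:tail} and \eqref{eq:gamma}, we obtain
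\begin{equation}\label{eq:log}
 \Big|\log\frac{a'_{lk}}{a_{lk}}+\tau_n\bar F_{lk}\Big|\le o(1)\,\tau_nM+K_n[\Delta]_1,\qquad|l-k|=n .
\end{equation}

For large $d$, each bond is the difference of two nested intervals with $n$ and $n+1$ bonds. Subtract \eqref{eq:log} for these two intervals, in either orientation. The terms $\tau\bar F$ differ by at most $KM/n$, and the logarithms leave the single coupling of that bond. Therefore
\begin{equation}\label{eq:off}
 M_{\rm off}\le o(1)M+K_n[\Delta]_1 .
\end{equation}

Now fix a large constant $n_1$ for which the factor $o(1)$ in \eqref{eq:log} is at most $1/4$. At this scale, $|\log(a'_{lk}/a_{lk})|\le n_1M_{\rm off}/\kappa$. Thus
\begin{equation}\label{eq:mean}
 |\bar F_{lk}|\le M/4+K(M_{\rm off}+[\Delta]_1),\qquad|l-k|=n_1 .
\end{equation}
Since $A$ commutes with $U$ and $A'$ commutes with $U'$, we have $FU-UF=A'(U-U')-(U-U')A'$. The entries of this matrix are at most $K[\Delta]_1$. Its entry $(i,j)$ equals $(F_{ii}-F_{jj})U_{ij}$ up to an error $KM_{\rm off}$. For $n_1\le|i-j|\le2n_1$ we have $|U_{ij}|\ge1/K$, and hence
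\begin{equation*}
 |F_{ii}-F_{jj}|\le K(M_{\rm off}+[\Delta]_1).
\end{equation*}
Average over the $n_1+1$ such sites $j$ on one side of $i$, and use \eqref{eq:mean}. This gives $M\le M/4+K(M_{\rm off}+[\Delta]_1)$, with $K$ independent of the $n$ in \eqref{eq:off}. Choosing that $n$ large enough proves $M\le K[\Delta]_1$.

\subsection{The non-linear part}

\begin{lemma}\label{lem:higher}
Let $2\le p\le q$, let $A=\nabla f(0)$ for some $f\in\F$, and let $h\in\Pol$ be homogeneous of degree $p$. Define
\begin{equation*}
 (\mathcal Th)(y)=\int_0^tE_{\nu-1}(t-\sigma)\,h\big(E_0(\sigma)y\big)\,d\sigma .
\end{equation*}
Then $\|h\|\le K[\mathcal Th]_p$ for all $d\ge K$.
\end{lemma}

\begin{proof}
Represent $h$ by coefficients $h_{k;\mathbf j}$, symmetric in $\mathbf j=(j_1,\dots,j_p)$ and supported on $|j_i-k|\le1$. The corresponding coefficients of $\mathcal Th$ are
\begin{equation}\label{eq:array}
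 (\mathcal Th)_{l;\mathbf j}=\sum_{k',\mathbf j'}h_{k';\mathbf j'}\int_0^tE_{\nu-1}(t-\sigma)_{lk'}\prod_{i=1}^pE_0(\sigma)_{j'_ij_i}\,d\sigma .
\end{equation}

Suppose that the claim fails. Then there is a sequence of examples with $d\to\infty$, $\max|h_{k;\mathbf j}|=1$ and $[\mathcal Th]_p\to0$. Translate each chain so that the maximum is attained at $k=0$, and reflect it so that the longer part lies to the right. A subsequence converges entrywise on an interval of $\Z$ that is unbounded to the right. The factorial bounds in \eqref{eq:tail} allow us to pass to the limit in \eqref{eq:array}. We obtain a bounded $\kappa$-transmitting matrix $A$ and a bounded $h\ne0$ with $\mathcal Th=0$. The expansions above hold unchanged on this infinite chain.

Call $\sum_i(k-j_i)\in[-p,p]$ the \emph{height} of the index $(k;\mathbf j)$. Fix an index of maximal height among those with $h_{k;\mathbf j}\ne0$. We evaluate \eqref{eq:array} at this $\mathbf j$ and at $l=k+n$, and compare each term with
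\begin{equation*}
 N_n=|a_{lk}|\,\frac{t^{\nu(n+1)}}{(\nu(n+1))!}.
\end{equation*}

Consider first the term $(k';\mathbf j')=(k;\mathbf j)$. The probability density on $[0,t]$ proportional to $(t-\sigma)^{\nu(n+1)-1}$ concentrates at $\sigma=0$, where $\prod_iE_0(\sigma)_{j_ij_i}=1$. Since $1/K\le\gamma^{\nu-1}_{lk}\le K$, this term has modulus at least $|h_{k;\mathbf j}|N_n/K$ for large $n$.

For any other non-zero term, put $u=\sum_i|j'_i-j_i|$ and $r=|l-k'|+u-n$. If $k'\le k$, then $r=k-k'+u$. If $k'>k$, maximality of the height gives $p(k'-k)\le u$. As $p\ge2$, it follows that $k'-k\le u/2$ and $r\ge u-(k'-k)\ge u/2$. In both cases,
\begin{equation*}
 1\le|k-k'|+u\le3r .
\end{equation*}
Transmission gives $|a_{lk'}|\le K^{|k-k'|}|a_{lk}|$. Insert \eqref{eq:tail} and evaluate the beta integral, bounding the multinomial coefficient by $p^{\nu u}$. The term is then at most
\begin{equation*}
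 K^{1+|k-k'|+u}\,|a_{lk}|\,\frac{t^{\nu(n+r+1)}}{(\nu(n+r+1))!}\le(K/n)^rN_n .
\end{equation*}
There are at most $(6r+1)^{p+1}$ terms with a given $r\ge1$, so their total is $O(N_n/n)$. Hence $(\mathcal Th)_{k+n;\mathbf j}\ne0$ for large $n$, a contradiction.
\end{proof}

Let $h^{(p)}$ be the homogeneous part of $g-f$ of degree $p$. For $p\ge2$, let $g_p$ agree with $f$ in degrees below $p$ and with $g$ in all other degrees, so that $\|g_p\|\le2L$. By Duhamel's formula, the part of degree $p$ of $X^{g_p}-X^f$ is $\mathcal Th^{(p)}$. Lemma~\ref{lem:higher} and the a priori bounds give
\begin{equation*}
 \|h^{(p)}\|\le K\big([\Delta]_p+[X^g-X^{g_p}]_p\big)\le K\Big([\Delta]_p+\sum_{p'<p}\|h^{(p')}\|\Big).
\end{equation*}
Starting from $\|h^{(1)}\|\le3M\le K[\Delta]_1$, induction proves \eqref{eq:taylor}.

\subsection{Finitely many experiments}

A Taylor coefficient of degree at most $q$ involves at most $q$ variables. Set the others to zero and restrict these variables to $[-\rho,\rho]$, with $\rho\le r_0/2$. By \eqref{eq:apriori}, the Taylor remainder after degree $q$ is at most $K\rho^{q+1}\|g-f\|$. Equivalence of norms for polynomials of degree $q$ in $q$ variables, together with \eqref{eq:taylor}, gives
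\begin{equation*}
 \|g-f\|\le K\rho^{-q}\sup_{y\in[-\rho,\rho]^d}\|\Delta(y)\|_\infty+K\rho\|g-f\| .
\end{equation*}
Fix $\rho$ so small that the last term can be absorbed.

Let $Y$ consist of all configurations of period $2n+1$ with entries in a fixed $e^{-n}$-net of $[-\rho,\rho]$. For every $y\in[-\rho,\rho]^d$ and every site $l$, some $y'\in Y$ satisfies $\|y-y'\|_{(l)}\le2e^{-n}$. By \eqref{eq:apriori}, replacing the supremum by the maximum over $Y$ costs at most $Ke^{-n}\|g-f\|$. For a large constant $n$ this is absorbed as well, which proves \eqref{eq:stable}.

\subsection{The algorithm}

Using medians of means, estimate all $X^f_l(y)$ with $y\in Y$ to accuracy $\eps/K_1$, where $K_1$ is a large constant. With probability at least $1-\delta$, this succeeds with $K\eps^{-2}\log(2d/\delta)$ observations.

Suppose that we know $g\in\F$ with $\|g-f\|\le\zeta$, where $\zeta\ge\eps$. Initially, any $g\in\F$ will do with $\zeta=2L$. On a chain, the conditions defining $\F$ constrain each component separately. For each $l$, choose an $e^{-n}\zeta$-net of the admissible components within distance $\zeta$ of $g_l$. Its size is at most $K_n$.

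For a law $g'$ assembled from these nets, approximate $X_l^{g'}(y)$ by using the components of $g'$ within distance $n$ of $l$ and those of $g$ elsewhere. By Gronwall's inequality in the norm $\|\cdot\|_{(l)}$, the error is at most $Ke^{-n}\zeta$. The largest misfit between these approximations and the data is a maximum of functions of at most $2n+1$ consecutive choices. Dynamic programming minimizes it with $K_nd$ numerical integrations to accuracy $\eps/K_1$.

Compare the minimizer $g'$ with the law formed by the net points closest to $f$, using \eqref{eq:apriori}. Then \eqref{eq:stable} gives
\begin{equation*}
 \|g'-f\|\le K\big(e^{-n}\zeta+\eps/K_1\big)\le\zeta/2
\end{equation*}
for suitable constants $n$ and $K_1$. After $\lceil\log_2(2L/\eps)\rceil$ rounds, the error is at most $\eps$. \hfill\qed

\section{Bounds for the Fermi-Pasta-Ulam-Tsingou equation}\label{app:fput}

We verify the hypothesis of Thm.~\ref{thm:learn}(ii) for \eqref{eq:fput} with $\beta_l=\beta\ge0$. We use the weighted energy method familiar from infinite anharmonic systems \citep{lanford,marchioro}. Put
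\begin{equation*}
 W(u)=\frac{u^2}{2}+\frac{\beta u^4}{4},\qquad
 \mathcal E_j=1+\frac{v_j^2}{2}+W(x_{j+1}-x_j),\qquad
 J_j=v_{j+1}W'(x_{j+1}-x_j).
\end{equation*}
On a chain, $j$ runs from $0$ to $d$, with $v_0=v_{d+1}=0$ and $J_{-1}=0$. The equations of motion give $\dot{\mathcal E}_j=J_j-J_{j-1}$. Since $|W'|\le C(1+W)^{3/4}$, we have
\begin{equation*}
 |J_j|\le C\big(\max_i\mathcal E_i\big)^{1/4}(\mathcal E_j+\mathcal E_{j+1}).
\end{equation*}
For $n\ge1$, let $\mathcal E=\max_k\sum_je^{-|j-k|/n}\mathcal E_j$, which bounds every $\mathcal E_j$. Summation by parts gives $\dot{\mathcal E}\le(C/n)\mathcal E^{5/4}$ almost everywhere. For initial data in $[-1,1]^{2d}$ we have $\mathcal E(0)\le Cn$, and therefore
\begin{equation*}
 \mathcal E(\sigma)^{-1/4}\ge(Cn)^{-1/4}-C\sigma/n .
\end{equation*}
Choosing $n$ to be a large multiple of $t^{4/3}$ gives $\mathcal E\le Ct^{4/3}$ on $[0,t]$. Hence $|v_j|\le Ct^{2/3}$ and $|x_j|\le Ct^{5/3}$ for $t\ge1$, uniformly in $d$.

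\end{document}
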